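# A Hierarchy of Optimality Criteria for Global Quadratic Optimization and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier showed that a strong local minimizer $x$ of a bounded quadratic program in $n$ variables is global if the value $\alpha$ of a certain linear program is at most 1. We replace $\alpha$ by numbers $\alpha_k\le\alpha$ such that $x$ is the unique global minimizer if and only if $\alpha_k<1$ for some $k$. The sufficient condition $\alpha_k\le1$ is checked by at most $\binom{n+k}{k}$ convex quadratic programs. If $x$ is the unique global minimizer, it holds for all $k\ge\kappa=(\alpha-1)/(1-\alpha^*)$, where $1/\alpha^*$ is the largest factor by which the feasible set can be dilated about $x$ with $x$ remaining globally optimal. Under the strong exponential time hypothesis, the worst-case exponent $\kappa$ is optimal among all deterministic algorithms, up to a factor 4 and an additive constant. For $\alpha>1>\alpha^*$ we also obtain sum-of-squares certificates, with products of constraints, of degree $\lceil\kappa\rceil+2$. This degree is unconditionally optimal in the worst case, up to a constant factor.

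**Key words.** Global optimization, quadratic program, optimality criterion, sum of squares, lower bound, complexity.

## 1. Introduction

Our subject is the recognition of solutions of

$$\begin{aligned}&\text{global min}\quad h(x):=\gamma+c^Tx+\tfrac12x^THx\\&\text{subject to}\quad x\in C:=\{x\in\mathbb R^n\mid \underline b\le Ax\le\bar b\},\end{aligned}\tag{1}$$

with symmetric $H$, an $m\times n$ matrix $A$, and bounded $C$.

Neumaier [15, Theorem 4] attaches to a strong (i.e., nondegenerate) local minimizer $x$ a measure of nonconvexity $\alpha$. He proves that $x$ is a global minimizer if $\alpha\le1$, and the only one if $\alpha<1$. For $\alpha>1$ his test is inconclusive and only supplies a cutting plane.

Cuts for concave problems go back to Tuy [22] and Konno [12], and Qu, Sun & Xu [20] compute cuts for indefinite problems by semidefinite programming. Sufficient conditions for box constraints are given by Jeyakumar *et al.* [8]. The conditions of Bomze [2] and Danninger & Bomze [4] are necessary and sufficient, but require copositivity tests. Under nondegeneracy and Archimedean assumptions, the sum-of-squares hierarchy is exact at a finite order (Nie [16]). Huang [6] recently bounded this order for general polynomial programs. His bound is exponential in a quantity which depends on the dimension and on several condition numbers.

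We show that $\alpha$ also governs the case $\alpha>1$. There is a number $\alpha^*\le\alpha$ such that $x$ is global precisely when $\alpha^*\le1$, and we construct bounds

$$\alpha^*\le\alpha_k\le\alpha^*+\frac{\alpha-\alpha^*}{k+1}$$

which are tested by convex quadratic programming over $C$. If $\alpha^*<1$, global optimality is therefore proved exactly at a level $k$ which depends on $\alpha$ and $\alpha^*$ alone, whatever the dimension, the number of constraints and the inertia of $H$. Two lower bounds show that this dependence has the right order. One holds for all algorithms and is conditional, and the other holds for sum-of-squares certificates and is unconditional.

The construction uses Maurey's sampling argument (see Pisier [18]). Barman [1] applied this argument to the additive approximation of sparse bilinear and quadratic programs. For the simplex, see the approximation scheme of Bomze & de Klerk [3], its analysis by Bernstein polynomials in de Klerk *et al.* [10], and the bounds of Powers & Reznick [19] for forms vanishing at a corner. What we add is a choice of sampling weights for which the error is at most a multiple of the first order term of $h$ at $x$. This turns approximation into exact verification on arbitrary polytopes. Our hardness proof borrows the grouping of variables from Pătraşcu & Williams [17], and the idea of creating a gap by means of codes from Karthik *et al.* [9]. Hardness with the dimension as parameter was shown by Knauer *et al.* [11].

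## 2. Auxiliary Results

We first approximate a convex quadratic form from above by a maximum of affine functions. Let $Q\in\mathbb R^{r\times r}$ be symmetric and positive semidefinite, let $\alpha>0$, and let $k\ge1$ be an integer. Put

$$d_i=Q_{ii},\qquad e=(1,\dots,1)^T,\qquad F(z)=z^TQz,\qquad S=\{z\ge0\mid d^Tz\le\alpha\}.$$

Let $u_i=1$ if $d_i>0$, and $u_i=0$ otherwise. Throughout, $\nu\in\mathbb Z^r$ denotes a nonnegative vector with $\nu_i=0$ whenever $d_i=0$; for such $i$ we read $\nu_i/d_i$ as 0. For $e^T\nu\le k$ put $\nu_0=k-e^T\nu$ and

$$w_\nu(z)=k!\prod_{i=0}^r\frac{\pi_i^{\nu_i}}{\nu_i!},\qquad\text{where }\ \pi_0=1-\frac{d^Tz}{\alpha},\quad \pi_i=\frac{d_iz_i}{\alpha}\ \ (i\ge1).$$

The polynomials $w_\nu$ sum to 1 and are nonnegative on $S$. There are at most $\binom{r+k}{k}$ of them.

PROPOSITION 1. *Let $0<\theta\le1$. For $e^T\nu\le k$ define $p_\nu$ by $(p_\nu)_i=\alpha\nu_i/(kd_i)$, and put*

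$$\ell_\nu(z)=\frac{k(2p_\nu^TQz-\theta p_\nu^TQp_\nu)+\theta\alpha\,u^Tz}{2k-\theta(k-1)}.\tag{2}$$

*Then*

$$F(z)=\sum_\nu w_\nu(z)\ell_\nu(z)\qquad(z\in\mathbb R^r),\tag{3}$$

$$\ell_\nu(z)\le\frac{k\theta^{-1}F(z)+\theta\alpha\,e^Tz}{2k-\theta(k-1)}\qquad(z\ge0).\tag{4}$$

*In particular, $F\le\max_\nu\ell_\nu$ on $S$.*

*Proof.* Since $S$ has interior points, it suffices to prove (3) for $z\in S$. Let $X$ be the random vector which equals $0$ with probability $\pi_0$ and, for each $i$ with $d_i>0$, equals $\alpha/d_i$ times the $i$-th unit vector with probability $\pi_i$. The mean $p$ of $k$ independent copies of $X$ equals $p_\nu$ with probability $w_\nu(z)$.

The expectation $\mathbb EX$ agrees with $z$ in the components with $d_i>0$, and the other rows and columns of $Q$ vanish. Moreover, $\mathbb E\,X^TQX=\alpha u^Tz$. Hence

$$\mathbb E\,p^TQz=F(z),\qquad k\,\mathbb E\,p^TQp=(k-1)F(z)+\alpha u^Tz.$$

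So the numerator in (2) has expectation $(2k-\theta(k-1))F(z)$, which is (3). Inequality (4) follows from $F(z-\theta p_\nu)\ge0$ and $u^Tz\le e^Tz$. □

For diagonal $Q$ the error can be reduced.

PROPOSITION 2. *Let $Q$ be diagonal. For each $\nu$ with $e^T\nu\le2k$ and at most $k$ nonzero entries, put $(p_\nu)_i=\alpha\nu_i/(2kd_i)$ and*

$$\ell_\nu(z)=2p_\nu^TQz-p_\nu^TQp_\nu+\frac{\alpha}{4k}e^Tz.\tag{5}$$

*There are at most $(4r)^k$ such functions, and*

$$F(z)\le\max_\nu\ell_\nu(z)\le F(z)+\frac\alpha{4k}e^Tz\qquad(z\in S).\tag{6}$$

*Proof.* The number of vectors $\nu$ is at most $\sum_{j\le k}\binom rj\binom{2k}j\le(4r)^k$. Put $\xi_i=kd_iz_i/\alpha$, so that $\sum\xi_i\le k$. The identity $\ell_\nu(z)-F(z)=\alpha e^Tz/(4k)-F(z-p_\nu)$ gives the upper bound in (6), and also

$$\ell_\nu(z)-F(z)\ge\sum_{d_i>0}\frac{\alpha^2}{k^2d_i}\Big(\frac{\xi_i}4-\Big(\xi_i-\frac{\nu_i}2\Big)^2\Big).$$

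It remains to find a random $\nu$ of the allowed kind with $\mathbb E(\xi_i-\nu_i/2)^2\le\xi_i/4$ for all $i$.

If $\xi_i\ge1$, the choice $\nu_i=\lfloor2\xi_i\rfloor$ will do. For the other indices we use systematic sampling [14]. Lay half-open intervals of lengths $\xi_i<1$ end to end, and let $s$ be their total length. Choose $\tau$ uniformly in $[0,1)$, and let $\nu_i$ count the points of $\tau+\mathbb Z$ in the $i$-th interval. Then $\nu_i\in\{0,1\}$ has mean $\xi_i$, so $\mathbb E(\xi_i-\nu_i/2)^2=\xi_i/4$. Finally, $\nu$ has at most $\lfloor k-s\rfloor+\lceil s\rceil=k$ nonzero entries, and $e^T\nu\le\lfloor2k-2s\rfloor+\lceil s\rceil\le2k$. □

The next result is needed only for the complexity bound. A *$q$-formula* is a conjunction of distinct clauses with at most $q$ literals each.

PROPOSITION 3. *Fix positive integers $q,k,M$ and $K>k$. Given a $q$-formula in $N=(k+1)s$ variables, where $2^s\ge K$, one can construct in time $2^sN^{O(1)}$ a set $\Omega$ of size $K2^s$ and a family $\mathcal W$ of $N^{O(1)}$ subsets of $\Omega$ with the following properties.*

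*(a) If the formula is satisfiable, some $\Gamma\subseteq\Omega$ with $|\Gamma|=K$ satisfies $|\Gamma\cap W|\le k$ for all $W\in\mathcal W$.*

*(b) Otherwise, every $V\subseteq\Omega$ with $|V|\le M$ is contained in some $W\in\mathcal W$.*

*Proof.* Let $\mathbb F$ be the field with $2^s$ elements, choose distinct $\beta_1,\dots,\beta_K\in\mathbb F$, and put $\Omega=\{1,\dots,K\}\times\mathbb F$. Identify the truth assignments, $\mathbb F_2$-linearly, with the polynomials over $\mathbb F$ of degree at most $k$.

A *transversal* is a set $\{(j,a_j)\mid j\in J\}\subseteq\Omega$ with $|J|=k+1$. It determines an assignment, namely the polynomial with the values $a_j$ at $\beta_j$. This polynomial is $\sum_{j\in J}a_jL_{Jj}$, where the $L_{Jj}$ are the Lagrange polynomials. Its $v$-th bit is therefore

$$\sum_{j\in J}\varphi_{Jjv}(a_j)\bmod2,\tag{7}$$

where $\varphi_{Jjv}(a)$ is the $v$-th bit of $aL_{Jj}$.

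Let $T$ be a set of at most $M^{k+1}$ clauses. Call $(j,a)$ and $(j',a')$ *$T$-equivalent* if $j=j'$ and $\varphi_{Jjv}(a)=\varphi_{Jjv}(a')$ for all $J\ni j$ and all variables $v$ occurring in $T$. The number of classes is bounded in terms of $q,k,K,M$. By (7), whether the assignment of a transversal violates a clause of $T$ depends only on the classes of its elements.

For each $T$, put into $\mathcal W$ every union $W$ of $T$-classes such that each transversal contained in $W$ violates a clause of $T$. This can be tested with one representative per class. There are $N^{O(1)}$ sets $T$, so the size and time bounds follow.

In case (a), let $P$ be the polynomial of a satisfying assignment and $\Gamma=\{(j,P(\beta_j))\mid j\le K\}$. Any $k+1$ elements of $\Gamma$ form a transversal which violates no clause, so they lie in no $W\in\mathcal W$.

In case (b), choose a violated clause for each of the at most $M^{k+1}$ transversals in $V$, and let $T$ consist of these clauses. The union of the $T$-classes meeting $V$ then belongs to $\mathcal W$. □

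We return to (1). Let $x\in C$ be a Kuhn–Tucker point with multiplier $y$. Thus

$$g:=c+Hx=A^Ty,$$

where $y_i>0$ only if $(Ax)_i=\underline b_i$, and $y_i<0$ only if $(Ax)_i=\bar b_i$. Put $B=\{i\mid y_i\ne0\}$; a subscript $B$ selects the corresponding rows. We call a symmetric matrix $G$ *admissible* if both $G$ and

$$H_0:=H+A_B^TGA_B$$

are positive semidefinite.

The point $x$ is a *strong local minimizer* if $B$ is the set of active constraints, $A_B$ has rank $|B|$, and $H$ is positive definite on the null space of $A_B$. In this case $|B|\le n$, and an admissible $G$ exists [15, Proposition 3]. Every sufficiently large multiple of the identity is then admissible, too.

Fix an admissible $G$ and put $Y=\operatorname{Diag}(y_B)$, $Q=\frac12Y^{-1}GY^{-1}$ and $D=C-x$. With $\delta\in\mathbb R^n$ we associate

$$z=YA_B\delta,\qquad t=g^T\delta=e^Tz,$$

$$\Delta(\delta):=h(x+\delta)-h(x)=t+\tfrac12\delta^TH_0\delta-F(z).\tag{8}$$

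The sign conditions on $y$ give $z\ge0$ for $\delta\in D$. Neumaier's number is

$$\alpha:=\max_{\delta\in D}d^Tz=\max_{\delta\in D}\sum_{i\in B}\frac{G_{ii}}{2y_i}(A\delta)_i,\tag{9}$$

so $z\in S$ for all $\delta\in D$. Since $F(z)\le(\sum\sqrt{d_i}\,z_i)^2\le(d^Tz)(e^Tz)$ for $z\ge0$, we recover his inequality

$$\Delta(\delta)\ge(1-d^Tz)\,t\qquad(\delta\in D).\tag{10}$$

Now define

$$\alpha^*:=\min\{\sigma\ge0\mid\Delta(\delta)\ge(1-\sigma)t\ \text{ for all }\delta\in D\}.\tag{11}$$

By (10), $\alpha^*\le\alpha$. For $s>0$ we have $\Delta(s\delta)=st+s^2(\Delta(\delta)-t)$. Hence $x$ minimizes $h$ on $x+sD$ if and only if $s\alpha^*\le1$. In particular, $x$ solves (1) if and only if $\alpha^*\le1$.

## 3. Main Results

We assume $\alpha>0$; for $\alpha=0$ there is nothing to improve, and one may put $\alpha_k=0$. Consider the convex quadratic functions

$$f_\nu(\delta):=g^T\delta+\tfrac12\delta^TH_0\delta-\ell_\nu(YA_B\delta).\tag{12}$$

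Unless stated otherwise, $\ell_\nu$ is given by (2) with $\theta=1$. Put

$$\alpha_k:=\min\{\sigma\ge0\mid f_\nu(\delta)\ge(1-\sigma)g^T\delta\ \text{ for all }\delta\in D\text{ and all }\nu\}.$$

For any $\sigma\ge0$, the condition $\alpha_k\le\sigma$ is checked by solving at most $\binom{|B|+k}{k}$ convex quadratic programs over $D$, all with Hessian $H_0$. For $\sigma=1$ it says that all $f_\nu$ are nonnegative on $D$.

THEOREM 4. *Let $x$ be a Kuhn–Tucker point of* (1) *with an admissible matrix $G$, and let $k\ge1$.*

*(i) We have*

$$\alpha^*\le\alpha_k\le\alpha^*+\frac{\alpha-\alpha^*}{k+1}\le\alpha.\tag{13}$$

*In particular, $h(\tilde x)-h(x)\ge(1-\alpha_k)g^T(\tilde x-x)$ for all $\tilde x\in C$, and $x$ is a global minimizer if $\alpha_k\le1$.*

*(ii) If $\alpha^*<1$, then $\alpha_k\le1$ whenever*

$$k\ge\kappa:=\frac{\alpha-1}{1-\alpha^*},$$

*and $\alpha_k<1$ whenever $k>\kappa$.*

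*(iii) Suppose that $H$ is positive definite on the null space of $A_B$, as it is at a strong local minimizer. Then the following are equivalent: $x$ is the unique global minimizer; $\alpha^*<1$; $\alpha_k<1$ for some $k$.*

*Proof.* By (3) and (8),

$$\Delta(\delta)=\sum_\nu w_\nu(z)f_\nu(\delta).\tag{14}$$

For $\delta\in D$ this is a convex combination, so

$$\min_\nu f_\nu(\delta)\le\Delta(\delta).\tag{15}$$

On the other hand, (4) and (8) give, for all $\nu$ and all $\delta\in D$,

$$(k+1)f_\nu(\delta)\ge k\Delta(\delta)+\tfrac12\delta^TH_0\delta-(\alpha-1)t\ge k\Delta(\delta)-(\alpha-1)t.\tag{16}$$

Inserting $\Delta(\delta)\ge(1-\alpha^*)t$, we see that $\alpha_k$ exists and is at most $(k\alpha^*+\alpha)/(k+1)$. By (15), $\alpha^*\le\alpha_k$. This proves (i), and (ii) follows by rearranging the upper bound.

For (iii), let $x$ be the unique global minimizer. Where $d^Tz\le\frac12$, inequality (10) gives $\Delta\ge t/2$. The compact set $\{\delta\in D\mid d^Tz\ge\frac12\}$ does not contain 0, so on this set $\Delta$ has a positive lower bound, while $t$ is bounded. Hence $\alpha^*<1$.

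Conversely, let $\alpha^*<1$, $\delta\in D$ and $\Delta(\delta)\le0$. Then $t=0$ by (11), so $z=0$ and $A_B\delta=0$. Now $\frac12\delta^TH\delta=\Delta(\delta)\le0$ forces $\delta=0$. The remaining equivalence follows from (13). □

In two important cases a different choice of the $\ell_\nu$ can lower the level.

THEOREM 5. *Let $x$ be a Kuhn–Tucker point with an admissible $G$, let $\alpha>1$ and $k\ge1$. In both cases below, nonnegativity of all $f_\nu$ on $D$ implies that $x$ is a global minimizer.*

*(i) Let $G$ be diagonal, and use* (5) *in* (12). *If $\alpha^*<1$ and $k\ge\alpha/(4(1-\alpha^*))$, then all $f_\nu$ are nonnegative on $D$.*

*(ii) Let $H_0=0$, and use* (2) *with $\theta=k/(\alpha+k-1)$ in* (12). *If $\alpha^*<1$ and $k\ge\alpha^*\kappa$, then all $f_\nu$ are nonnegative on $D$.*

*Proof.* In both cases $F\le\max_\nu\ell_\nu$ on $S$, so (15) holds and gives the first claim.

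In case (i), inequality (6) yields $f_\nu\ge\Delta-\alpha t/(4k)\ge(1-\alpha^*-\alpha/(4k))t\ge0$.

In case (ii) we have $f_\nu=t-\ell_\nu(z)$ and $F(z)=t-\Delta\le\alpha^*t$. By (4) it suffices to have $k\alpha^*/\theta+\theta(\alpha+k-1)\le2k$. For our $\theta$ this reads $\alpha^*(\alpha+k-1)\le k$, which is $k\ge\alpha^*\kappa$. □

The *slacks* of (1) are the $2m$ affine functions $(A\tilde x-\underline b)_i$ and $(\bar b-A\tilde x)_i$. A *certificate of degree $L$* is a representation of the polynomial $h(\tilde x)-h(x)$ as a sum of terms of degree at most $L$, each the square of a polynomial times a (possibly empty) product of slacks. Degree 2 corresponds to the doubly nonnegative relaxation used in [20].

COROLLARY 6. *In the setting of Theorem* 4, *if $\alpha_k\le1$ then there is a certificate of degree $k+2$. In particular, if $\alpha^*<1<\alpha$ then there is one of degree $\lceil\kappa\rceil+2$.*

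*Proof.* By Farkas' lemma, an affine function which is nonnegative on the feasible set is a nonnegative combination of 1 and the slacks. Each $w_\nu$ is a product of $k$ such functions. Taylor expansion of $f_\nu$ at a minimizer over $D$ writes $f_\nu$ as one such function plus a sum of squares of affine functions. Now multiply out (14). □

EXAMPLE. Let $C$ be any polytope containing $x=0$ whose constraints include $\tilde x\ge0$ and $e^T\tilde x\le1$. Let

$$h(\tilde x)=e^T\tilde x+\|P\tilde x\|^2-\|R\tilde x\|^2,$$

where $P$ is arbitrary and the columns of $R$ have squared length at most 2. With $G=2R^TR$ we get $\alpha\le2$, which is not enough for the test in [15]. Suppose that 0 minimizes $h$ on $\frac32C$. Then $\alpha^*\le\frac23$, and (13) gives $\alpha_3\le1$. So $O(n^3)$ convex programs prove global optimality, whatever the rank of $R$ and the remaining constraints.

REMARKS. 1. At a strong local minimizer of a concave problem, $A_B$ is nonsingular, and $G=-A_B^{-T}HA_B^{-1}$ gives $H_0=0$. Theorem 5(ii) with $k=1$ then proves optimality whenever $\alpha\alpha^*\le1$. Apart from (9), it needs at most $n+1$ linear programs, which is comparable to the work for Konno's cut [12].

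2. The certificates of Corollary 6 use products of constraints, which those of [6, 16] do not. The degree bounds therefore refer to different hierarchies.

We next ask whether other methods can do substantially better. For $\bar\alpha>1$ and $0<\sigma<1$ put $\bar\kappa=(\bar\alpha-1)/(1-\sigma)$, and let $\mathcal P(\bar\alpha,\sigma)$ be the following problem. We are given a rational instance of (1), a strong local minimizer $x$, and a rational admissible $G$, such that $\alpha\le\bar\alpha$ and either $\alpha^*\le\sigma$ or $\alpha^*>1$. We must decide whether $x$ is global. We consider three variants, each with two exponents $E_-$ and $E_+$.

| Variant | Restriction | $E_-$ | $E_+$ |
|---|---|---|---|
| (a) | none | $\bar\kappa/4$ | $\bar\kappa$ |
| (b) | $G$ diagonal, $\sigma\le\frac12$ | $\bar\alpha/(4(1-\sigma))$ | $\bar\alpha/(4(1-\sigma))$ |
| (c) | $H_0=0$ | $\sigma(\bar\alpha-1)$ | $\sigma\bar\kappa$ |

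The *strong exponential time hypothesis* (SETH, cf. [7]) says that there is no $\varepsilon>0$ such that, for every $q$, satisfiability of $q$-formulas in $N$ variables can be decided in time $O(2^{(1-\varepsilon)N})$. All algorithms are deterministic.

THEOREM 7. *Fix rational $\bar\alpha,\sigma$ and one of the three variants.*

*(i) $\mathcal P(\bar\alpha,\sigma)$ can be solved in time $O(n^{E_+}\Lambda^{c_0})$, where $\Lambda$ is the input length and $c_0$ is an absolute constant.*

*(ii) Let $E_->2$ and $\tau>2$. Suppose that, for every fixed finite set of rationals, the instances with entries in this set and $m\le3n$ can be solved in time $O(n^\tau)$. Then, for every $q$, satisfiability of $q$-formulas can be decided in time $O(2^{\tau N/\lceil E_-\rceil})$. In particular, SETH implies $\tau\ge\lceil E_-\rceil$.*

*Proof.* (i) Compute $\alpha$. If $\alpha\le1$ then $x$ is global. Otherwise apply, with $k=\lceil E_+\rceil$, the test of Theorem 4, 5(i) or 5(ii), respectively. It succeeds if $\alpha^*\le\sigma$ and fails if $\alpha^*>1$. It consists of $O(n^k)$ convex quadratic programs, each solvable exactly in polynomial time [13].

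(ii) Put $k=\lceil E_-\rceil-1$ and write $\mu^-=\max(0,-\mu)$. We first find an integer $K>k$ and rationals $\lambda>0$ and $\mu$ with

$$\lambda+\mu^-\le\bar\alpha,\qquad\frac\lambda K-\mu>1,\qquad\frac{\lambda k}{K^2}-\mu<\sigma.\tag{17}$$

In variant (a) take $K=2k$ and $\lambda=\bar\alpha-1$. In variant (b) take $K=2k$ and $\lambda=\bar\alpha$. In both cases $\lambda/(4k)>1-\sigma$, so we can choose

$$\frac\lambda{4k}-\sigma<\mu<\frac\lambda{2k}-1.$$

Then $\mu>-1$, which settles (a). In (b) the right endpoint exceeds $1-2\sigma\ge0$, and we choose $\mu\ge0$. In variant (c) take $\mu=0$ and $K=\lceil\bar\alpha\rceil-1$. Then $k<\sigma K$ and $K<\bar\alpha$, so any rational $\lambda$ slightly larger than $K$ will do.

Next choose an integer $M$ so large that $\eta=1/M$ satisfies

$$\max\{0,\lambda k/K^2-\mu\}+3\lambda\eta\le\sigma.\tag{18}$$

Given a formula, add at most $k$ dummy variables to make $N$ a multiple of $k+1$, and apply Proposition 3. For $v\in\mathbb R^\Omega$ write $t=e^Tv$, and consider

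$$\begin{aligned}&\text{global min}\quad h(v)=t-\lambda\|v\|^2+\mu t^2\\&\text{subject to}\quad 0\le v_i\le1,\quad v_i-t/K\le\eta\quad(i\in\Omega),\\&\phantom{\text{subject to}}\quad t\le1,\quad\sum_{i\in W}v_i-kt/K\le\eta\quad(W\in\mathcal W).\end{aligned}$$

The one-sided constraints receive the redundant lower bound $-2$. At $x=0$ only the constraints $v\ge0$ are active, and their multipliers equal 1. So $x$ is a strong local minimizer. The matrix $G=2\lambda I+2\mu^-ee^T$ is admissible and gives $\alpha\le\lambda+\mu^-\le\bar\alpha$. It is diagonal in variant (b), and $H_0=0$ in variant (c).

If the formula is satisfiable, the vector with entries $1/K$ on $\Gamma$ and 0 elsewhere is feasible. Its value is $1-\lambda/K+\mu<0$, so $\alpha^*>1$.

Suppose that the formula is unsatisfiable, and let $v$ be feasible. The set $V=\{i\mid v_i>\eta\}$ has at most $M$ elements, so it lies in some $W\in\mathcal W$. If $V\ne\emptyset$, then $t>\eta$ and

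$$\|v\|^2\le\Big(\frac tK+\eta\Big)\Big(\frac{kt}K+\eta\Big)+\eta t\le\frac{kt^2}{K^2}+3\eta t.$$

The final bound also holds if $V=\emptyset$, since then $\|v\|^2\le\eta t$. By (18) and $t\le1$ we get $t-h(v)\le\sigma t$. Hence $\alpha^*\le\sigma$.

The instance has $n=K2^{N/(k+1)}$ variables and, for large $N$, at most $3n$ constraints. Its entries lie in a fixed finite set, and it can be written down in time $n^2N^{O(1)}=O(n^\tau)$. Solving it decides satisfiability in the stated time. □

Thus, under SETH, the optimal exponent on these instances is determined up to an additive constant in variant (b). In variants (a) and (c) there remains in addition a factor $4$ and $1/(1-\sigma)$, respectively.

For certificates no hypothesis is needed. We use the following theorem of Grigoriev [5] and Schoenebeck [21]. There is an $\varepsilon_0>0$ such that for every large $N$ there exist

- a nonempty system of linear equations mod 2 in $\xi\in\{0,1\}^N$, each involving three distinct variables, of which every $\xi$ violates at least a quarter, and
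- a linear functional $\mathcal E$ on the real functions on $\{0,1\}^N$ with $\mathcal E(1)=1$, $\mathcal E(\varphi^2)\ge0$ and $\mathcal E(\chi\varphi)=0$, whenever $\deg\varphi\le\varepsilon_0N$ and $\chi$ is the indicator function of the violation of one of the equations.

THEOREM 8. *There are absolute constants $c_1,c_2>0$ with the following property. For all $\bar\alpha>1$ and $0<\sigma<1$ with $\bar\kappa\ge c_2$, some problem* (1) *has a strong local minimizer and an admissible $G$ with $\alpha\le\bar\alpha$ and $\alpha^*\le\sigma$, but no certificate of degree at most $c_1\bar\kappa$.*

*Proof.* Put $N=\lceil\bar\kappa/54\rceil-1$ and $\lambda=(\bar\alpha-1)/(2N)$. Then $\lambda/27>1-\sigma$, so we can choose $\mu$ with

$$\tfrac{26}{27}\lambda-\sigma<\mu<\lambda-1.\tag{19}$$

Take a system as above. Let $\omega_j$ be one third of the fraction of equations containing $\xi_j$, so that $\sum\omega_j=1$. For each $j$ with $\omega_j>0$ introduce variables $v_{j0},v_{j1}$, and put

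$$t=\sum_j\omega_j(v_{j0}+v_{j1}),\qquad R(v)=\sum_j\omega_j(v_{j0}^2+v_{j1}^2),\qquad h(v)=t-\lambda R(v)+\mu t^2.$$

For $0\le\eta\le1$ define $C_\eta$ by

$$0\le v_{ja}\le3,\qquad t\le1,\qquad|v_{j0}+v_{j1}-t|\le\eta,\qquad v_{ia}+v_{ja'}+v_{la''}-2t\le\eta.$$

The last constraint is imposed for every equation in $\xi_i,\xi_j,\xi_l$ and every triple of values $(a,a',a'')$ violating it. One-sided constraints receive the redundant lower bound $-3$.

For $\eta>0$, the origin is a strong local minimizer, with multiplier $\omega_j$ for $v_{ja}\ge0$. The matrix $G=2\lambda Y+2\mu^-y_By_B^T$ is admissible. Since $\mu>-1$, it gives $\alpha\le\lambda N(1+\eta)+\mu^-\le\bar\alpha$.

Let $0\ne v\in C_0$, and choose $\xi$ such that $v_{j\xi_j}=\max(v_{j0},v_{j1})$. Every equation violated by $\xi$ contains an index $j$ with $v_{j\xi_j}\le2t/3$, and hence with $v_{j0}^2+v_{j1}^2\le5t^2/9$. The weights $\omega_j$ of these indices add up to at least $1/12$. Therefore $R(v)\le\frac{26}{27}t^2$, and (19) gives $t-h(v)<\sigma t$.

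Since $t-h$ is a quadratic form and $t$ has positive coefficients, $t-h\le\sigma t$ holds for all $v\ge0$ in an open neighbourhood of 0 which is independent of $\eta$. Outside this neighbourhood, the strict inequality on $C_0$ extends by compactness to $C_\eta$ for small $\eta>0$. For such $\eta$ we have $\alpha^*\le\sigma$.

Now suppose that there is a certificate of degree $L\le\varepsilon_0N/6$. Substitute $v_{j1}=\xi_j$ and $v_{j0}=1-\xi_j$. Then $t=R=1$, so $h$ becomes the constant $1-\lambda+\mu<0$. Each slack becomes a function $s$ of the three variables of one equation, and $s\ge0$ where this equation holds. Thus $s=\varphi^2+\chi\psi$, where $\varphi=\sqrt{\max(s,0)}$ and $\psi=\min(s,0)$ have degree at most 3.

Each term of the certificate is therefore the square of a function of degree at most $3L$, plus a sum of products of an indicator $\chi$ with a function of degree at most $6L$. Applying $\mathcal E$ gives $1-\lambda+\mu\ge0$, a contradiction. □

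Finally, the convex programs remain useful when the test fails.

PROPOSITION 9. *In the setting of Theorem* 4, *let $\alpha>1$.*

*(i) Let the minimum $h_k$ of $h(x)+f_\nu(\delta)$ over all $\nu$ and all $\delta\in D$ be attained at $\hat\delta$. Then*

$$h_k\le\min_Ch\le h(x+\hat\delta)\le h_k+\frac{\alpha-1}k\,g^T\hat\delta.$$

*(ii) If $\alpha^*>1+(\alpha-1)/(k+1)$, then one of the convex functions $f_\nu(\delta)+\frac{\alpha-1}{k+1}g^T\delta$ takes a negative value on $D$. Every $\delta\in D$ at which this happens satisfies $h(x+\delta)<h(x)$.*

*Proof.* By (15), $h_k\le\min_Ch\le h(x)$. Hence (16) gives

$$k\Delta(\hat\delta)\le(k+1)(h_k-h(x))+(\alpha-1)g^T\hat\delta\le k(h_k-h(x))+(\alpha-1)g^T\hat\delta,$$

which proves (i). In (ii), the first claim follows from $\alpha_k\ge\alpha^*$, and the second from (16). □

## 4. Discussion

For a strong local minimizer, the criterion of [15] either confirms global optimality or leaves it open. Theorem 4 and Proposition 9 settle the question at a finite level whenever $\alpha^*\ne1$. Once $k\ge(\alpha-1)/|1-\alpha^*|$, one obtains either a proof of optimality or a better feasible point. The convex subproblems are independent of each other and share their Hessian and their feasible set.

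The test can also be used to deepen cuts. For $1<\beta<\alpha$, apply it to (1) with the additional constraint $d^Tz\le\beta$. If it succeeds, every feasible point better than $x$ satisfies $d^Tz>\beta$, whereas (10) only yields $d^Tz>1$.

The results have limits. The number $\alpha$ may itself grow with $n$, so the method is efficient only for moderately nonconvex problems. Finite termination is not asserted for $\alpha^*=1$, which for a strong local minimizer means a tie with another global minimizer. Degenerate points are covered only when an admissible $G$ exists. It also remains open whether the factor 4 in variant (a) of Theorem 7 can be removed.
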